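# Lurking Variables and the Minimal Penalty for Strong Consistency in Poisson Regression Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable selection in a Poisson regression whose mean is multiplied by an unobserved variable $U>0$ with $EU=1$, independent of the covariates. The covariates are i.i.d., and at least one is active and one redundant. The criterion adds a penalty to the negative log-likelihood divided by the Pearson dispersion $\hat\phi_n$. For bounded covariates, we show that some nondecreasing penalty sequence is strongly consistent if and only if $EU\sqrt{\log\log(e^e+U)}<\infty$. If the penalty may be a nondecreasing function of both $n$ and $n/\hat\phi_n$, no extra moment is needed. The smallest such penalty that works for all $U$ of infinite variance is asymptotically $\kappa\min\{\log\log n,\frac12\log(n/\hat\phi_n)\}$, with an explicit design constant $\kappa$. For Gaussian covariates the law of the iterated logarithm can fail, and we find the logarithmic asymptotics of the minimal penalty. One explicit distribution of $U$ is extremal in both cases.

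**2000 Mathematics Subject Classifications:** 62J12, 62F12, 60F15

**Key Words and Phrases:** Poisson regression; Over-dispersion; Minimal penalty; Self-normalized sums; Strong consistency

## 1. Introduction

Explanatory variables for count data are commonly chosen by penalising a Poisson log-likelihood. Qian [12] proved, under conditions on the design, that this identifies the simplest correct model almost surely when the penalty grows faster than $\log\log n$ and slower than $n$. Results of this type go back to Hannan and Quinn [7]; see also [11, 13]. Yang, Song and Zhang [17] extended Qian's theorems to exponential family responses with general links and bounded designs, including negative binomial regression.

In his closing discussion, Qian suggests that the theory should survive lurking variables, if these are absorbed by an over-dispersion parameter and suitable tail bounds hold for the mixed Poisson law. With i.i.d. covariates and finite variance this follows from the classical law of the iterated logarithm. But a lurking variable acts on the mean through an exponential, so even one with exponential tails can make the variance infinite. We know of no almost sure theory for the dispersion-corrected criterion in that case. The closest selection results with infinite variance concern convergence in probability for autoregressions [9], or use a robust loss [16].

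This paper determines how far the suggestion can be taken for i.i.d. covariates with all exponential moments and an independent lurking variable. Both ends of the range of admissible penalties can move. The upper end can fall below the lower end, so that no nondecreasing sequence works, and for bounded covariates we find exactly when this happens. Consistency is restored by letting the penalty depend on the effective sample size $n/\hat\phi_n$. For bounded covariates, the minimal monotone penalty is then a multiple of the smaller of the Hannan–Quinn penalty and the Schwarz penalty [14] at the effective sample size. For Gaussian covariates the lower end can exceed every power of $\log\log n$.

Our statistics are approximately self-normalized, randomly weighted sums; see [8] for weak limits of related sums. Iterated logarithm laws for self-normalized sums are given in [3, 6, 15], and the $\log\log n$ half of our upper bound is of that known type. The new parts are the bound in terms of $n/\hat\phi_n$, the extremal example, the Gaussian rate, and the exact moment conditions.

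Section 2 describes the model and Section 3 states the results. They are proved in Section 4 and the appendix. Section 5 discusses their scope.

## 2. Model Selection with a Lurking Variable

Let $(\mathbf x_k,U_k,y_k)$, $k\ge1$, be independent copies of $(\mathbf x,U,y)$, where $\mathbf x=(1,\tilde{\mathbf x}^t)^t\in\mathbb R^p$ and

$$y\mid\mathbf x,U\sim\text{Poisson}(\mu U),\qquad \mu=e^{\mathbf x^t\beta_0}.\tag{1}$$

The lurking effect $\log U$ is not observed. This is the usual model of multiplicative heterogeneity [5]. The analyst works with

$$\ell_n(\beta)=\sum_{k=1}^n\{y_k\mathbf x_k^t\beta-e^{\mathbf x_k^t\beta}\}.$$

A model is a set $\alpha\subset\{1,\dots,p\}$ containing $1$. Write $p_\alpha$ for its size and $L_n(\alpha)$ for the supremum of $\ell_n$ over vectors supported on $\alpha$. The simplest correct model is $\alpha_0=\{1\}\cup\{i:\beta_{0i}\neq0\}$. The other models form two classes, both assumed nonempty throughout:

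1. $\mathscr A_+$, the models strictly containing $\alpha_0$;
2. $\mathscr A_w$, the models not containing $\alpha_0$.

Let $\hat\beta$ maximize $\ell_n$ in the full model, and put $\hat\mu_k=e^{\mathbf x_k^t\hat\beta}$. The Pearson dispersion [10] and the effective sample size are

$$\hat\phi_n=\frac1{n-p}\sum_{k=1}^n\frac{(y_k-\hat\mu_k)^2}{\hat\mu_k},\qquad \nu_n=\frac n{\hat\phi_n}.$$

We set $\hat\phi_n=1$ when the formula is undefined or zero. Under the conditions below this happens only finitely often. As is customary for over-dispersed counts [2], the selected model minimizes

$$S_n(\alpha)=-\frac{L_n(\alpha)}{\hat\phi_n}+p_\alpha C(n,\nu_n),\tag{2}$$

where $C\ge0$ is the penalty. The choice $C=\frac12\log n$ gives quasi-BIC. We call $C$ *strongly consistent* if, almost surely, $\alpha_0$ is the unique minimizer for all large $n$.

Define $q_\alpha=p_\alpha-p_{\alpha_0}$ and $D_n(\alpha)=\{L_n(\alpha)-L_n(\alpha_0)\}/\hat\phi_n$. Then

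$$S_n(\alpha)-S_n(\alpha_0)=q_\alpha C(n,\nu_n)-D_n(\alpha).\tag{3}$$

## 3. Conditions and Main Results

The following conditions are assumed in the rest of the paper.

**(A.1).** $Ee^{s\|\mathbf x\|}<\infty$ for all $s>0$, and $P(\mathbf x^t\mathbf v\ne0)>0$ for all $\mathbf v\neq0$.

**(A.2).** $U$ is positive and independent of $\mathbf x$, and $EU=1$.

Condition (A.1) implies the random design conditions (S.1) and (S.2) of [12]. We call the design *Gaussian* if $\tilde{\mathbf x}$ is nondegenerate normal, and then write $\sigma^2=\operatorname{Var}(\mathbf x^t\beta_0)>0$.

For $\alpha\in\mathscr A_+$, Gram–Schmidt orthogonalization gives a vector $\mathbf z\in\mathbb R^{q_\alpha}$ of linear functions of $\mathbf x_\alpha$ with

$$E\mu\mathbf z\mathbf x_{\alpha_0}^t=0,\qquad E\mu\mathbf z\mathbf z^t=I.$$

It is unique up to an orthogonal transformation, and $E\mu\mathbf z=0$. With $\inf\emptyset=\infty$, put

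$$\kappa_\alpha=\inf\Big\{c>0:\ E\exp\big(\mu\mathbf v^t\mathbf z-\tfrac c2\mu\|\mathbf v\|^2\big)\le1\text{ for all }\mathbf v\Big\},\qquad \kappa=\max_{\alpha\in\mathscr A_+}\frac{\kappa_\alpha}{q_\alpha}.\tag{4}$$

Using $e^u\ge1+u+u^2/2+u^3/6$ and letting $\mathbf v\to0$ gives

$$\kappa_\alpha\ge\lambda_{\max}\{E\mu^2\mathbf z\mathbf z^t\}/E\mu>0.\tag{5}$$

For bounded $\mathbf x$, Hoeffding's lemma gives $\kappa<\infty$. For example, suppose the only redundant covariate is a fair sign, independent of the other, bounded, covariates. Then $1\le\kappa\le\operatorname{ess\,sup}\mu/E\mu$, so $\kappa\to1$ as the slopes tend to zero.

For $n\ge3$ define

$$h(n,\nu)=\min\{\log\log n,\tfrac12\log^+\nu\},\qquad h_n=h(n,\nu_n).$$

The symbol $\asymp$ means that the ratio eventually lies between two positive, possibly random, constants.

**Theorem 1.** *Almost surely $\nu_n\to\infty$, and the following hold.*

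*(i). For $\alpha\in\mathscr A_w$, $-D_n(\alpha)\asymp\nu_n$.*

*(ii). For $\alpha\in\mathscr A_+$, $D_n(\alpha)\le e^{o(h_n)}$ and*

$$\limsup_{n\to\infty}\frac{D_n(\alpha)}{h_n}\le\begin{cases}\kappa_\alpha&\text{if }EU^2=\infty,\\ \max(1,\kappa_\alpha)&\text{if }EU^2<\infty.\end{cases}$$

*(iii). For a Gaussian design and $\alpha\in\mathscr A_+$, $\limsup_n\log^+D_n(\alpha)/\sqrt{2h_n}\le\sigma$.*

*(iv). For bounded $\mathbf x$, the slope estimates in every correct model have error $O(\sqrt{h_n/\nu_n})$.*

One distribution attains these upper limits for every design. Let $U^*$ have atoms

$$P(U^*=a_j)=\frac1{N_j},\qquad N_j=(j!)^3,\qquad a_j=\frac{N_j}{j\log^2j},\qquad j\ge4.\tag{6}$$

Place the remaining mass at the point of $(0,1)$ that makes $EU^*=1$. This is possible because $\sum_{j\ge4}(j\log^2j)^{-1}<1/\log3<1$. Note that $U^*$ has infinite variance.

**Theorem 2.** *Let $U=U^*$ and $\alpha\in\mathscr A_+$, and put*

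$$D^*(b)=\max\{D_n(\alpha):\ n\ge3,\ \log\log n\le b,\ \tfrac12\log\nu_n\le b\}.$$

*Then $D^*(b)/b\to\kappa_\alpha$ a.s. as $b\to\infty$. For a Gaussian design, $\log D^*(b)/\sqrt{2b}\to\sigma$ a.s.*

We next consider penalties that depend on $n$ only. Let $\psi_1(u)=\log(e+u)$ and $\psi_2(u)=\log\log(e^e+u)$.

**Theorem 3.**

*(i). Quasi-BIC is strongly consistent if and only if $EU\sqrt{\psi_1(U)}<\infty$.*

*(ii). If $EU\sqrt{\psi_2(U)}=\infty$, no nondecreasing sequence $C_n$ is strongly consistent.*

*(iii). If $EU\sqrt{\psi_2(U)}<\infty$ and $\kappa<\infty$, then $C_n=c\log\log n$ is strongly consistent for every $c>\max(1,\kappa)$.*

Part (ii) holds even if $C_n$ is chosen with knowledge of $\beta_0$ and of all the distributions. It applies, for example, when $P(U>u)\asymp\{u\log u\,(\log\log u)^{3/2}\}^{-1}$.

Dependence on $\nu_n$ removes this obstruction, and Theorems 1 and 2 identify the smallest penalty that does so.

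**Theorem 4.**

*(i). Let $\kappa<\infty$. The penalty $c\,h(n,\nu)$ is strongly consistent for every $U$ of infinite variance if $c>\kappa$, and for every $U$ if $c>\max(1,\kappa)$.*

*(ii). For a Gaussian design and $c>\sigma$, the penalty $\exp\{c\sqrt{2h(n,\nu)}\}$ is strongly consistent for every $U$.*

*(iii). The penalty $\frac12\min\{\log n,\sqrt\nu\}$ is strongly consistent for every design satisfying (A.1) and every $U$.*

*(iv). Conversely, let $C$ be nondecreasing in each argument and strongly consistent for $U=U^*$. Then*

$$\liminf_{n,\nu\to\infty}\frac{C(n,\nu)}{h(n,\nu)}\ge\kappa,$$

*and for a Gaussian design*

$$\liminf_{n,\nu\to\infty}\frac{\log C(n,\nu)}{\sqrt{2h(n,\nu)}}\ge\sigma.$$

*Proof.* The penalties in (i) to (iii) are $o(\nu_n)$, so (3) and Theorem 1(i) exclude $\mathscr A_w$. Parts (ii) and (iii) of Theorem 1 exclude $\mathscr A_+$; note that the third penalty eventually equals $\frac12e^{h_n}$.

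Suppose the first inequality in (iv) fails. Then there are $c\in(0,\kappa)$ and pairs $(n_i,v_i)$ with $b_i=h(n_i,v_i)\to\infty$ and $C(n_i,v_i)\le cb_i$. Choose $\alpha$ with $\kappa_\alpha>cq_\alpha$. By Theorem 2, almost surely for every large $i$ there is $n\le n_i$ with $\nu_n\le v_i$ and

$$D_n(\alpha)>cq_\alpha b_i\ge q_\alpha C(n,\nu_n).$$

These $n$ tend to infinity because $b_i$ does. By (3), this contradicts strong consistency. The Gaussian case is the same, with $cb_i$ replaced by $\exp(c\sqrt{2b_i})$ for some $c\in(0,\sigma)$. ∎

## 4. Proof of the Results

We mostly argue conditionally on $\mathscr U=\sigma(U_1,U_2,\dots)$, under which the $\mathbf x_k$ remain i.i.d. The main point is that a finite mean limits the number of scales on which the effective sample size can be small.

For a function $f$ of $\mathbf x$, write

$$M_n[f]=\sum_{k\le n}f(\mathbf x_k)U_k,\qquad V_n[f]=\sum_{k\le n}f(\mathbf x_k)U_k^2.$$

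Put $V_n=V_n[1]$, $W_n=V_n[\mu]$ and

$$r_n=\frac n{\sqrt{V_n}},\qquad H_n=\min\{\log\log n,\log r_n\},\qquad R_n=\frac{\|M_n[\mu\mathbf z]\|^2}{2W_n}.$$

Almost surely $\sum_{k\le n}U_k\sim n$ and $\max_{k\le n}U_k=o(n)$. Hence $r_n\to\infty$, and $r_n=O(\sqrt n)$ by the Cauchy–Schwarz inequality.

For $i\ge1$ let

$$B_i=\{n\ge3:2^i\le V_n<2^{i+1}\},\qquad g_i=\min_{n\in B_i}H_n.$$

Only nonempty $B_i$ are considered, and $k_i$, $k_i'$ denote their first and last elements. These objects are $\mathscr U$-measurable, and $g_i\to\infty$. The letter $K$ denotes positive constants that may change from line to line.

**Lemma 1.** *For every $s>1$, $\sum_ie^{-sg_i}<\infty$ a.s.*

*Proof.* We may assume $s\le2$. By definition,

$$e^{-sg_i}\le(\log k_i)^{-s}+\big(2^{(i+1)/2}/k_i\big)^s.$$

Since $2^i\le V_{k_i}\le k_i^2$ for large $i$, the first terms are summable.

Group the second terms according to the $j$ with $2^{j-1}<k_i\le2^j$. Each $i$ in group $j$ has $2^i\le V_{2^j}$. Their total is therefore at most

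$$K\sum_j2^{-js}V_{2^j}^{s/2}\le K\sum_j2^{-js}\sum_{k\le2^j}U_k^s\le K\sum_k(U_k/k)^s.$$

This is a.s. finite, because $U_k\le k$ eventually and $\sum_kk^{-s}E[U^s;U\le k]\le KE(1+U)$. ∎

**Lemma 2.** *Let $f=f(\mathbf x)>0$, and suppose $f$ and $1/f$ have all moments. Then almost surely:*

*(i). $\max_{n\in B_i}|\log(V_n[f]/V_n)|=o(g_i)$. In particular $V_n[f]=V_ne^{o(H_n)}$.*

*(ii). If $\mathbf a=\mathbf a(\mathbf x)\in\mathbb R^q$ satisfies $E\exp(\mathbf v^t\mathbf a-\frac12\|\mathbf v\|^2f)\le1$ for all $\mathbf v$, then*

$$\limsup_{n\to\infty}\frac{\|M_n[\mathbf a]\|^2}{2V_n[f]H_n}\le1.$$

*Proof.* Fix $\varepsilon\in(0,1)$. The inequalities of Jensen and Markov give

$$P\big(V_{k_i'}[f]>e^{\varepsilon g_i}V_{k_i'}\mid\mathscr U\big)\le e^{-2g_i}Ef^{2/\varepsilon}.$$

By Lemma 1 and the Borel–Cantelli lemma, $V_n[f]\le2e^{\varepsilon g_i}V_n$ on $B_i$ for all large $i$. The same holds for $1/f$. Since $V_n^2\le V_n[f]V_n[1/f]$, part (i) follows.

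For (ii) we use the method of mixtures; see [3]. Given $\mathscr U$, the process $\exp(\mathbf v^tM_n[\mathbf a]-\frac12\|\mathbf v\|^2V_n[f])$ is a supermartingale starting at $1$. Integrating over $\mathbf v\sim N(0,d_i^{-1}I)$, with $d_i=2^ie^{-\varepsilon g_i}$, gives the supermartingale

$$\Big(1+\frac{V_n[f]}{d_i}\Big)^{-q/2}\exp\Big\{\frac{\|M_n[\mathbf a]\|^2}{2(d_i+V_n[f])}\Big\}.$$

By the maximal inequality, the conditional probability that it ever exceeds $e^{(1+\varepsilon)g_i}$ is at most $e^{-(1+\varepsilon)g_i}$. By Lemma 1, this happens for only finitely many $i$.

By (i), uniformly on $B_i$ we have $d_i=o(V_n[f])$ and, eventually, $\log(1+V_n[f]/d_i)\le2\varepsilon g_i$. Thus on $B_i$,

$$\frac{\|M_n[\mathbf a]\|^2}{2V_n[f]}\le(1+o(1))(1+\varepsilon+q\varepsilon)g_i.$$

As $g_i\le H_n$ and $\varepsilon$ is arbitrary, (ii) follows. ∎

Suppose $\mathbf a$ is centred, is not a.s. zero, and has all moments. The inequality $e^{u-u^2/2}\le1+u+u^2/2$, used for this purpose in [1], shows that Lemma 2(ii) applies with

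$$f=\|\mathbf a\|^2+E\|\mathbf a\|^2.\tag{7}$$

Consequently, almost surely,

$$\|M_n[\mathbf a]\|^2\le V_ne^{o(H_n)},\qquad\text{and }\ \|M_n[\mathbf a]\|^2=O(V_nH_n)\ \text{ for bounded }\mathbf a.\tag{8}$$

The next lemma connects these sums to the criterion and is proved in the appendix. Put

$$T_n=\sum_{k\le n}y_k,\qquad \rho_n=T_n\Big/\sum_{k\le n}\mu_k,\qquad \mathbf w=\tilde{\mathbf x}-\frac{E\mu\tilde{\mathbf x}}{E\mu}.$$

By the strong law, $\rho_n\to1$.

**Lemma 3.** *Almost surely:*

*(i). $L_n(\alpha_0)-L_n(\alpha)\asymp n$ for $\alpha\in\mathscr A_w$.*

*(ii). In a correct model the slope error is $O\big(n^{-1}\|M_n[\mu\mathbf w]\|+\sqrt{n^{-1}\log\log n}\big)$.*

*(iii). For $\alpha\in\mathscr A_+$,*

$$L_n(\alpha)-L_n(\alpha_0)=(1+o(1))\frac{\|Z_n\|^2}{2n}+o(W_n/n),$$

*where $Z_n=\sum_{k\le n}\mathbf z_k(y_k-\rho_n\mu_k)=M_n[\mu\mathbf z]+O(\sqrt{n\log\log n})$.*

*(iv). If $EU^2=\infty$ then $\hat\phi_n\sim W_n/n$. If $\tau=\operatorname{Var}U<\infty$ then $\hat\phi_n\to1+\tau E\mu$.*

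In both cases of (iv), Lemma 2(i) gives

$$\nu_n\asymp n^2/W_n,\qquad \tfrac12\log\nu_n\sim\log r_n,\qquad h_n\sim H_n.\tag{9}$$

If $EU^2=\infty$, we also have

$$n\log\log n=o(W_nH_n).\tag{10}$$

Indeed, when $H_n=\log\log n$ this follows from $W_n/n\to\infty$. For the other $n$ we have $r_n<\log n$, so eventually $W_n\ge V_ne^{-H_n}\ge n^2/\log^3n$. Lemma 3 now yields

$$\sqrt{D_n(\alpha)}=(1+o(1))\sqrt{R_n}+o(\sqrt{H_n})\quad\text{a.s., for }\alpha\in\mathscr A_+\text{ and }EU^2=\infty.\tag{11}$$

Two further lemmas are needed for Theorem 3. The first is a lower bound that requires no regularity of the tail of $U$.

**Lemma 4.** *There is $c>0$ such that $\liminf_{N\to\infty}P(\max_{n\le N}R_n\ge c\log\log N)>0$.*

*Proof.* Let $\zeta$ be the first component of $\mu\mathbf z$. Given $\mathscr U$, the variable $X=M_n[\zeta]/\sqrt{V_n}$ has mean $0$, variance $E\zeta^2>0$ and fourth moment at most $3E\zeta^4$. By Hölder's inequality, the conditional mean of $X^+$, which is half that of $|X|$, is bounded below. The Paley–Zygmund inequality then gives a constant $\delta_0\in(0,1)$ with $P(X\ge\delta_0\mid\mathscr U)\ge\delta_0$. With $K_0=2E\mu/\delta_0$, Markov's inequality gives

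$$P\big(M_n[\zeta]\ge\delta_0\sqrt{V_n},\ W_n\le K_0V_n\mid\mathscr U\big)\ge\delta_0/2.\tag{12}$$

Let $v_j$ be the smallest median of $V_{2^j}$. The $v_j$ are positive and nondecreasing, and $v_j\le4^j$ for large $j$. Call $j$ *good* if $v_j\le32v_{j-1}$. At most $2J/5+O(1)$ of the indices $j\le J$ are not good.

Splitting the sample into halves shows that $P(V_{2^j}<v_{j-1})\le1/4$. Hence $P(v_j/32\le V_{2^j}\le v_j)\ge1/4$ for good $j$. With $\delta=\delta_0/8$, (12) implies

$$P\big(M_{2^j}[\zeta]\ge\delta\sqrt{v_j},\ W_{2^j}\le K_0v_j\big)\ge\delta\qquad\text{for good }j.\tag{13}$$

Let $m=\lfloor\log\log N/(2\log\delta^{-1})\rfloor$, so that $\delta^m\ge(\log N)^{-1/2}$. Taking every $\lceil\log_2m\rceil$-th good index, for large $N$ we obtain good $j_1<\dots<j_l$ with

$$m2^{j_i}\le2^{j_{i+1}},\qquad m2^{j_l}\le N,\qquad l\ge(\log N)^{3/4}.$$

Cut the first $m2^{j_i}$ observations into $m$ equal stretches. Let $E_i$ be the event that the sums over the first stretch satisfy the inequalities in (13) with $j=j_i$. Let $F_i$ be the event that the sums over each of the other stretches do.

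The $F_i$ involve disjoint observations, and $E_i$ is independent of $(F_i,\dots,F_l)$. Decomposing according to the last $F_i$ that occurs gives

$$P\Big(\bigcup_i(E_i\cap F_i)\Big)\ge\delta P\Big(\bigcup_iF_i\Big)\ge\delta\{1-(1-\delta^m)^l\}\to\delta.$$

On $E_i\cap F_i$ we have $R_n\ge m\delta^2/(2K_0)$ at $n=m2^{j_i}$. ∎

**Lemma 5.** *Let $\psi$ be $\psi_1$ or $\psi_2$. If $EU\sqrt{\psi(U)}<\infty$ then $\psi(n)/\nu_n\to0$ a.s. Otherwise $\limsup_n\psi(n)/\nu_n=\infty$ a.s.*

*Proof.* The argument is that of Feller's theorem [4]. Put $X_k=\sqrt{\mu_k}\,U_k$ and $b_n=n/\sqrt{\psi(n)}$. By (9),

$$\psi(n)/\nu_n\asymp b_n^{-2}\sum_{k\le n}X_k^2.$$

By independence, (A.1) and $\psi(uv)\le\psi(u)+\psi(v)$, the moment condition on $U$ is equivalent to $EX_1\sqrt{\psi(X_1)}<\infty$. For each $c>0$, this is in turn equivalent to $\sum_nP(X_n>cb_n)<\infty$.

If these series diverge, then $\limsup_n X_n/b_n=\infty$ by the Borel–Cantelli lemma.

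If they converge, then $X_n\le b_n$ eventually. Since $\sum_{n\ge k}b_n^{-2}=O(kb_k^{-2})$,

$$\sum_nb_n^{-2}E[X_n^2;X_n\le b_n]\le K\Big\{1+\sum_nP(X_n>b_n)\Big\}<\infty.$$

Thus $\sum_n X_n^2/b_n^2<\infty$ a.s., and Kronecker's lemma finishes the proof. ∎

*Proof.* (Theorem 1) That $\nu_n\to\infty$ follows from (9), and part (i) is Lemma 3(i).

If $\tau=\operatorname{Var}U<\infty$, then $h_n=\log\log n$ eventually, and

$$Z_n=\sum_{k\le n}\mathbf z_k(y_k-\mu_k)+o(\sqrt{n\log\log n}).$$

The summands are centred with covariance $I+\tau E\mu^2\mathbf z\mathbf z^t$. The Hartman–Wintner law and Lemma 3 give

$$\limsup_{n\to\infty}\frac{D_n(\alpha)}{h_n}=\frac{1+\tau\lambda_{\max}\{E\mu^2\mathbf z\mathbf z^t\}}{1+\tau E\mu}.$$

This is finite, and at most $\max(1,\kappa_\alpha)$ by (5). So (ii) and (iii) hold in this case.

Now let $EU^2=\infty$. By (9) and (11), it suffices to bound $R_n$ in terms of $H_n$. From (8) and Lemma 2(i), $R_n\le e^{o(H_n)}$. For $c>\kappa_\alpha$, Lemma 2(ii) with $\mathbf a=\mu\mathbf z$ and $f=c\mu$ gives $\limsup_n R_n/H_n\le c$. This proves (ii).

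For (iii), take $\mathbf a=\mu\mathbf z$ and $f$ as in (7), so that

$$R_n\le(1+o(1))H_nV_n[f]/W_n.\tag{14}$$

For large $A$, the event $f>A\mu$ requires one of

$$\|\mathbf z\|>\log^2A,\qquad \mu>\frac A{2\log^4A},\qquad \mu<\frac{2E\|\mathbf a\|^2}A.$$

Both $\mathbf z$ and $\log\mu$ are Gaussian, and $f$ has all moments. Normal tail bounds and Hölder's inequality therefore give

$$E[f;f>A\mu]\le\exp\{-(1+o(1))\log^2A/(2\sigma^2)\},\qquad A\to\infty.$$

Fix $c>\sigma$, choose $\varepsilon>0$ with $1+3\varepsilon<c^2/\sigma^2$, and set $A_i=\exp(c\sqrt{2g_i})$. For large $i$, Markov's inequality yields

$$P\big(V_{k_i'}[f\,1\{f>A_i\mu\}]>e^{-\varepsilon g_i}V_{k_i'}\mid\mathscr U\big)\le e^{-(1+\varepsilon)g_i}.$$

By Lemmas 1 and 2(i), for all large $i$ and all $n\in B_i$,

$$V_n[f]\le A_iW_n+2e^{-\varepsilon g_i}V_n\le(A_i+1)W_n.$$

Inserting this in (14) and letting $c\downarrow\sigma$ proves (iii).

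For bounded $\mathbf x$ we have $W_n\asymp V_n$. Also $n\log\log n=O(W_nH_n)$, by (10) if $EU^2=\infty$ and trivially otherwise. Part (iv) follows from Lemma 3(ii), (8) and (9). ∎

*Proof.* (Theorem 2) The upper limits follow from Theorem 1. For the lower limits, we first show that the first few appearances of each atom $a_j$ dominate the sample.

Let $m_j=\lceil\log^2j\rceil$ and $n_j=2m_jN_j$. Almost surely, for all large $j$:

(a) the value $a_j$ occurs at least $m_j$ times among $U_1,\dots,U_{n_j}$;

(b) no larger value occurs among them;

(c) for all $n\le n_j$, the terms with $U_k<a_j$ contribute at most $a_j^2/j$ to $W_n$, and a vector of norm at most $a_j/\sqrt j$ to $M_n[\mu\mathbf z]$.

Indeed, (a) fails with probability at most $e^{-m_j/4}$ by Chernoff's bound. Statement (b) fails with probability at most $2n_j/N_{j+1}=O(m_jj^{-3})$. From (6),

$$n_jE[U^2;U<a_j]=O(a_j^2m_jj^{-3}),$$

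so (c) fails with probability $O(m_jj^{-2})$ by the inequalities of Markov and Kolmogorov. All three bounds are summable.

Let $k(j,m)$ be the index of the $m$-th appearance of $a_j$, and write $(\mu_{jm},\mathbf z_{jm})$ for the value of $(\mu,\mathbf z)$ at that index. The indices are distinct and $\mathscr U$-measurable, so these pairs are i.i.d. copies of $(\mu,\mathbf z)$. At $n=k(j,m)$, uniformly in $m\le m_j$, (a) to (c) give

$$\frac{M_n[\mu\mathbf z]}{a_j}=\sum_{i\le m}\mu_{ji}\mathbf z_{ji}+o(1),\qquad \frac{W_n}{a_j^2}=\sum_{i\le m}\mu_{ji}+o(1).\tag{15}$$

At the same times, $n\le n_j$ and $r_n\le n_j/a_j=j^{1+o(1)}$. By (9),

$$\max\{\log\log n,\tfrac12\log\nu_n\}\le(1+o(1))\log j.\tag{16}$$

Fix $0<c<\kappa_\alpha$. By (4) there is $\mathbf v\ne0$ such that

$$\xi=\mu\mathbf v^t\mathbf z-\tfrac c2\mu\|\mathbf v\|^2$$

has $Ee^\xi>1$, while $E\xi<0$. Choose $A>0$ so that $\xi'=\min(\xi,A)$ still has $Ee^{\xi'}>1$. By convexity there is $\gamma\in(0,1)$ with $Ee^{\gamma\xi'}=1$ and $E\xi'e^{\gamma\xi'}>0$.

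We apply the Cramér–Lundberg change of measure. Under the law tilted by $e^{\gamma\xi'}$, the random walk with steps $\xi'$ has positive drift. It thus reaches $\log j$ within $m_j$ steps with probability tending to one, and its overshoot is at most $A$. Changing back, and using $\xi\ge\xi'$, we find that the independent events

$$F_j=\Big\{\max_{m\le m_j}\sum_{i\le m}\xi_{ji}\ge\log j\Big\}$$

satisfy $P(F_j)\ge\frac12e^{-\gamma A}j^{-\gamma}$ for large $j$.

The probability that no $F_j$ with $J\le j\le2J$ occurs is at most $\exp(-KJ^{1-\gamma})$, which is summable. So almost surely one of them occurs for every large $J$. At the corresponding time $n=k(j,m)$, completing the square and using (15) gives

$$R_n\ge c\Big\{\frac{\mathbf v^tM_n[\mu\mathbf z]}{a_j}-\frac c2\|\mathbf v\|^2\frac{W_n}{a_j^2}\Big\}\ge c\log j-o(1).$$

Take $J=\lfloor e^{(1-\varepsilon)b}\rfloor$. By (11) and (16), $\liminf_bD^*(b)/b\ge(1-\varepsilon)c$. Letting $\varepsilon\downarrow0$ and $c\uparrow\kappa_\alpha$ proves the first assertion.

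For a Gaussian design, tilting by $\mu$ leaves the covariance of $\tilde{\mathbf x}$ unchanged. Hence $\mathbf z$ is independent of $\mathbf x_{\alpha_0}$, and so of $\mu$. For $0<c<\sigma$, use instead the independent events

$$F_j=\{\|\mathbf z_{j1}\|\ge1,\ \log\mu_{j1}\ge c\sqrt{2\log j}\},\qquad P(F_j)=j^{-c^2/\sigma^2+o(1)}.$$

Again, for every large $J$, one of them occurs with $J\le j\le2J$. At $n=k(j,1)$, (15) gives $R_n\ge(\frac12+o(1))\mu_{j1}$. The same choice of $J$ yields $\liminf_b\log D^*(b)/\sqrt{2b}\ge c\sqrt{1-\varepsilon}$, which proves the second assertion. ∎

*Proof.* (Theorem 3) By (3) and Theorem 1(i), all wrong models are eventually rejected if $C_n/\nu_n\to0$. If $\limsup_n C_n/\nu_n=\infty$, the intercept-only model beats $\alpha_0$ infinitely often.

Theorem 1(ii) gives $D_n(\alpha)=o(\log n)$ for $\alpha\in\mathscr A_+$, so (i) follows from Lemma 5. Part (iii) follows in the same way, because $h_n\le\log\log n$.

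Under the assumption of (ii) we have $EU^2=\infty$. If $\liminf_n C_n/\log\log n>0$, then Lemma 5 gives $\limsup_n C_n/\nu_n=\infty$, and consistency fails.

Otherwise $C_N=o(\log\log N)$ along some sequence of $N$. Fix $\alpha\in\mathscr A_+$. By Lemma 4 and the reverse Fatou lemma, with positive probability infinitely many of these $N$ admit an $n\le N$ with $R_n\ge c\log\log N$. Such $n$ tend to infinity with $N$. By (11), they eventually satisfy

$$D_n(\alpha)\ge\tfrac c2\log\log N>q_\alpha C_N\ge q_\alpha C_n.$$

By (3), consistency fails in this case too. ∎

## 5. Discussion

The factor $\frac12$ in $\frac12\log\nu$ does not come from a Laplace approximation, as it does in [14]. It comes from the finiteness of $EU$. In (6), the $j$-th atom uses about $1/j$ of the mean and lowers the effective sample size to about $j^2$. There are thus about $\sqrt\nu$ independent occasions to overfit at effective sample size $\nu$, and Lemma 1 shows that no distribution has substantially more.

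Among the penalties above, $\frac12\min\{\log n,\sqrt{\nu_n}\}$ needs no design constant. It agrees with quasi-BIC whenever $\hat\phi_n\le n/\log^2n$, and it remains strongly consistent under (A.1) and (A.2) when quasi-BIC does not.

Our lower bounds concern criteria of the form (2) with monotone penalties. They do not restrict procedures based on a robust loss or on the mixed Poisson likelihood. We have not treated fixed designs or lurking variables that depend on the covariates, and the critical cases $c=\kappa$ and $c=\sigma$ in Theorem 4 remain open.

## Appendix

*Proof.* (Lemma 3) All statements below hold almost surely.

*Part (i).* By the strong law and concavity, $\ell_n(\beta)/n$ converges locally uniformly to $E(\mu\mathbf x^t\beta-e^{\mathbf x^t\beta})$. This limit is strictly concave with maximum at $\beta_0$. Hence the estimates in correct models eventually exist and converge to $\beta_0$.

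By concavity, outside any fixed ball around $\beta_0$ we eventually have $\ell_n(\beta)\le\ell_n(\beta_0)-cn$ for some $c>0$. Every wrong model lies outside such a ball. In the other direction, $L_n(\alpha)\ge\ell_n(0)=-n$ and $L_n(\alpha_0)=O(n)$. This proves (i).

*Parts (ii) and (iii).* Let $\theta$ be the slope part of $\beta-\beta_0$. Maximizing over the intercept turns $\ell_n$, up to a term free of $\theta$, into $T_nG_n(\theta)$, where

$$G_n(\theta)=\frac{\theta^t\sum_{k\le n}y_k\mathbf w_k}{T_n}-\log\Big(\frac1n\sum_{k\le n}\mu_ke^{\theta^t\mathbf w_k}\Big).$$

This function is concave, and $\nabla G_n(0)=\mathbf s_n/T_n$ with

$$\mathbf s_n=\sum_{k\le n}\mathbf w_k(y_k-\rho_n\mu_k)=M_n[\mu\mathbf w]+\sum_{k\le n}\mathbf w_k(y_k-\mu_kU_k)-\rho_n\sum_{k\le n}\mu_k\mathbf w_k.$$

The last two sums have centred, square integrable terms, since $E\mu\mathbf w=0$ and $E[(y-\mu U)^2\mid\mathbf x]=\mu$. By the Hartman–Wintner law,

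$$\mathbf s_n=M_n[\mu\mathbf w]+O(\sqrt{n\log\log n}).\tag{17}$$

The same argument gives the expansion of $Z_n$.

Put $\epsilon_n=r_n^{-5/6}$. Since $r_n=O(\sqrt n)$, we have $\sqrt{n^{-1}\log\log n}=O(\epsilon_n)$. Since $H_n\le\log r_n$, (8) and (17) give $\mathbf s_n/T_n=O(\epsilon_n)$.

Let $\Sigma=E\mu\mathbf w\mathbf w^t/E\mu$, which is positive definite by (A.1). The Hessian of $G_n$ involves only the covariates, and the Hartman–Wintner law gives $-\nabla^2G_n(0)=\Sigma+O(\epsilon_n)$. By the strong law, the third derivatives are $O(1)$ on the unit ball. For fixed $K$, uniformly in $\|\theta\|\le K\epsilon_n$, it follows that

$$G_n(\theta)-G_n(0)=\theta^t\mathbf s_n/T_n-\tfrac12\theta^t\Sigma\theta+O(\epsilon_n^3).$$

For large $K$, this is eventually negative on the boundary of the ball. By concavity, the maximizer $\hat\theta$ in each correct model lies inside. Strong concavity there gives $\|\hat\theta\|=O(\|\mathbf s_n\|/n)$, which with (17) proves (ii).

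In a correct model $\alpha$, the maximum of $G_n-G_n(0)$ is

$$\frac{\mathbf s_{n\alpha}^t\Sigma_\alpha^{-1}\mathbf s_{n\alpha}}{2T_n^2}+O(\epsilon_n^3),$$

where the subscript selects the slopes in $\alpha$. For the inner product $E(\mu fg)/E\mu$, the components of $\sqrt{E\mu}\,\mathbf z$ extend an orthonormal basis of the span of $\mathbf w_{\alpha_0}$ to one of the span of $\mathbf w_\alpha$. Therefore

$$L_n(\alpha)-L_n(\alpha_0)=\frac{(E\mu)\|Z_n\|^2}{2T_n}+O(n\epsilon_n^3).$$

Here $T_n\sim nE\mu$, and $n\epsilon_n^3=V_nr_n^{-1/2}/n=o(W_n/n)$ by Lemma 2(i). This proves (iii).

*Part (iv).* The likelihood equation for the intercept gives $\sum_k\hat\mu_k=T_n$, so

$$(n-p)\hat\phi_n=\sum_{k\le n}y_k^2/\hat\mu_k-T_n.$$

Once $\|\hat\beta-\beta_0\|\le1$, we have $|\mu_k/\hat\mu_k-1|\le\|\hat\beta-\beta_0\|e^{2\|\mathbf x_k\|}$. If $\tau<\infty$, the strong law then gives $\hat\phi_n\to E(y^2/\mu)-E\mu=1+\tau E\mu$.

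If $EU^2=\infty$, then $n=o(W_n)$. Also $T_n=O(n)$, and by the strong law

$$\sum_{k\le n}\frac{(y_k-\mu_kU_k)^2}{\hat\mu_k}\le\sum_{k\le n}\frac{(y_k-\mu_kU_k)^2e^{\|\mathbf x_k\|}}{\mu_k}=O(n).$$

By Minkowski's inequality, it remains to show that $\sum_{k\le n}\mu_k^2U_k^2/\hat\mu_k\sim W_n$. We have $\mu_k/\hat\mu_k=(1+o(1))e^{-\hat\theta^t\tilde{\mathbf x}_k}$, where the first factor comes from the intercept and does not depend on $k$. By Lemma 2(i),

$$\sum_{k\le n}\mu_kU_k^2\big|e^{-\hat\theta^t\tilde{\mathbf x}_k}-1\big|\le\|\hat\theta\|\,V_n[\mu e^{2\|\mathbf x\|}]\le r_n^{-5/6+o(1)}W_n=o(W_n).$$

This proves (iv). ∎
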